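\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\im}{im}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Proof of the Distance-Based Condition for Strong Target Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Target control asks whether inputs applied at the leaders of a network can
steer a prescribed set of nodes. For distance-information preserving state
matrices, van Waarde, Camlibel and Trentelman proved the following condition
sufficient: all targets are at finite distance from the derived set of the
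leaders, and this set is a zero forcing set in each of the bipartite graphs
that link it to the targets at a given distance. We give a short,
self-contained proof of their theorem. It consists of one elimination step,
applied to two subspaces, and it needs no pattern matrices, no rank
computation and no earlier result on derived sets. We also give a direct proof
of their necessary condition for the same class of matrices.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many networks of dynamical agents one knows which agents
interact, but not how strongly. It is then natural to ask for control
properties that are guaranteed by the graph alone. This point of view goes
back to Lin \cite{lin}, and to Mayeda and Yamada \cite{mayeda} for the strong
version, in which every admissible choice of weights has to be covered. When
the diagonal of the state matrix is free, the whole network is controllable in
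the strong sense exactly if its leaders form a zero forcing set \cite{MZC}.

Often only some nodes, the targets, have to be steered. Gao et al.\ \cite{gao}
treated directed trees with one leader by means of distances, and Monshizadeh,
Camlibel and Trentelman \cite{MCT} treated general graphs by means of zero
forcing. Van Waarde, Camlibel and Trentelman \cite{WCT} brought the two tools
together for the class of distance-information preserving matrices, which
includes adjacency and Laplacian matrices. Their main theorem is a sufficient
condition with two stages. First the leaders force as many vertices as they
can in the network. Then the resulting derived set has to force the remaining
targets in a sequence of bipartite graphs, one for each distance.

In \cite{WCT} the two stages are handled by different means. The first is
imported from \cite{MCT}. The second is a rank computation, in which blocks of
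the output controllability matrix are matched with pattern classes of
bipartite graphs. The closest later argument that we know is that of
Yaz{\i}c{\i}o\u{g}lu et al.\ \cite{YSAK}, who bound the dimension of the
reachable subspace for Laplacian dynamics. It is divided in the same way,
since it combines the result of \cite{MCT} with the rank bound of \cite{YAE}.

The point of this note is that both stages are instances of one step. Take a
subspace that contains the reachable subspace, and mark the vertices whose
unit vectors lie in it. If the unit vector of $u$ is reachable, then $u$ cannot
have a unique nearest unmarked vertex, as long as the state matrix is
distance-information preserving. For the reachable subspace itself this gives
the first stage. For its sum with the kernel of the output matrix it gives the
second. The outcome is a two-paragraph proof of the main theorem of
\cite{WCT}, under the original hypotheses. As a complement, we obtain the
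necessary condition of \cite{WCT} from one explicit matrix.

Section \ref{sec:prelim} fixes the definitions and Section \ref{sec:problem}
formulates our goal. The proofs, and a comparison with earlier ones, are in
Section \ref{sec:main}. We close with Section \ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}
Our terminology is that of \cite{WCT}. Let $G=(V,E)$ be a simple directed
graph without self-loops on $V=\{1,\dots,n\}$. We write $d(u,v)$ for the least
length of a directed path from $u$ to $v$, with $d(u,u)=0$ and
$d(u,v)=\infty$ if there is no such path. For $C\subseteq V$ we put
$d(C,v)=\min_{u\in C}d(u,v)$. The unit vector in $\mathbb{R}^n$ that belongs
to the vertex $v$ is $e_v$.

\subsection{Qualitative class and distance-information preserving matrices}
The \emph{qualitative class} $\cQ(G)$ consists of all
$X\in\mathbb{R}^{n\times n}$ such that, for $u\neq v$, the entry $X_{vu}$ is
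nonzero exactly if $(u,v)\in E$. The diagonal is unrestricted.

For $k\geq1$, the entry $(X^k)_{wu}$ is the sum of the products
$X_{w_kw_{k-1}}\cdots X_{w_1w_0}$ over all sequences $u=w_0,\dots,w_k=w$. If
$X\in\cQ(G)$, each step in a nonzero product either stays at a vertex or
follows an arc. Hence
\begin{equation}
\label{eq:far}
(X^k)_{wu}=0\quad\text{if } d(u,w)>k.
\end{equation}

\begin{dfn}[\cite{WCT}]
The class $\cQ_d(G)$ of \emph{distance-information preserving} matrices
consists of those $X\in\cQ(G)$ for which $(X^k)_{vu}\neq0$ whenever $k=d(u,v)$
is finite and positive.
\end{dfn}

\subsection{Zero forcing sets}
Color a set $C\subseteq V$ black and all other vertices white. A black vertex
$u$ whose only white out-neighbour is $v$ may turn $v$ black. This is a
\emph{force}, written $u\to v$. Forces are performed until none is available,
and the final black set is the \emph{derived set} $D(C)$. If $D(C)=V$, then
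$C$ is a \emph{zero forcing set} in $G$.

\subsection{Systems defined on graphs}
Let $V_L\subseteq V$ be a set of leaders and $V_T\subseteq V$ a set of targets.
The two sets may overlap. For $X\in\cQ(G)$ consider the system
\begin{equation}
\label{eq:system}
\dot x(t)=Xx(t)+U\mu(t),\qquad y(t)=Hx(t),
\end{equation}
where $U$ has the columns $e_v$, $v\in V_L$, and $H$ has the rows $e_v^T$,
$v\in V_T$. Thus $\ker H$ is spanned by the $e_w$ with $w\notin V_T$. The
system is \emph{targeted controllable} if, from any initial state, the input
$\mu$ can bring the output $y$ to any value in finite time. If this holds for
every $X\in\cQ_d(G)$, then $(G;V_L;V_T)$ is \emph{targeted controllable with
respect to} $\cQ_d(G)$.

We use one textbook fact \cite[Ch.~3]{TSH}. The states that can be reached
from the origin, at any given positive time, form the subspace
\[
\cR=\im U+X\im U+\dots+X^{n-1}\im U,
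\]
and $X\cR\subseteq\cR$. So \eqref{eq:system} is targeted controllable exactly
if $H\cR$ is the whole output space. As $H$ is surjective, this means
\begin{equation}
\label{eq:criterion}
\cR+\ker H=\mathbb{R}^n.
\end{equation}

\section{Problem statement}
\label{sec:problem}
The sufficient condition in \cite{WCT} depends on \cite{MCT}, and the
necessary condition depends on \cite{MZC}. We look for arguments that are
short even when everything they depend on is written out.

\begin{problem}
Derive both conditions of \cite{WCT} for targeted controllability with respect
to $\cQ_d(G)$ directly from \eqref{eq:criterion}, without using any earlier
result on controllability of networks.
\end{problem}

\section{Main results}
\label{sec:main}
Section \ref{sec:suff} contains the proof of the main theorem, and Section
\ref{sec:compare} relates it to earlier work. The necessary condition is
treated in Section \ref{sec:nec}.

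\subsection{Sufficient condition for targeted controllability}
\label{sec:suff}
Write $D=D(V_L)$. For $i\geq1$ let
\[
V_i=\{v\in V_T \mid d(D,v)=i\},
\]
and let $G_i$ be the bipartite graph on $D\cup V_i$ whose arcs are the pairs
$(u,v)\in D\times V_i$ with $d(u,v)=i$. Distances are always measured in $G$,
and some of the $V_i$ may be empty.

\begin{theorem}[{\cite[Theorem 4]{WCT}}]
\label{thm:main}
Suppose that $V_T\setminus D=V_1\cup\dots\cup V_r$, and that $D$ is a zero
forcing set in each of $G_1,\dots,G_r$. Then the system \eqref{eq:system} is
targeted controllable for every $X\in\cQ_d(G)$.
\end{theorem}

The first hypothesis is the partition assumed in \cite{WCT}. It says that
every target is at finite distance from $D$. The idea of the proof can be seen
in a small example, after which we state the only lemma that is needed.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=2pt}]
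\node[fill=black!25] (1) at (0,0) {$1$};
\node[fill=black!25] (2) at (0,-1.1) {$2$};
\node (3) at (1.5,0) {$3$};
\node[double] (4) at (1.5,-1.1) {$4$};
\node[double] (5) at (1.5,-1.9) {$5$};
\node (6) at (3,0) {$6$};
\node[double] (7) at (4.5,0) {$7$};
\draw[-latex] (1) -- (3);
\draw[-latex] (3) -- (4);
\draw[-latex] (3) -- (6);
\draw[-latex] (6) -- (7);
\draw[-latex] (2) -- (4);
\draw[-latex] (2) -- (5);
\end{tikzpicture}
\caption{A network with $V_L=\{1,2\}$ and $V_T=\{4,5,7\}$.}
\label{fig:ex}
\end{figure}

\begin{example}
In Figure \ref{fig:ex} we have $D=\{1,2,3\}$, $V_1=\{4,5\}$ and $V_2=\{7\}$.
The force $1\to3$ in $G$ corresponds to solving $Xe_1=X_{11}e_1+X_{31}e_3$ for
$e_3$, which shows that $e_3\in\cR$. Thus $\cR+\ker H$ contains $e_1,e_2,e_3$
and $e_6$. The forces $3\to4$ and $2\to5$ in $G_1$ and $3\to7$ in $G_2$
correspond to the reachable vectors $Xe_3$, $Xe_2$ and $X^2e_3$. Solving their
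expansions in turn for $e_4$, $e_5$ and $e_7$ yields \eqref{eq:criterion}.
\end{example}

\begin{lemma}
\label{lem:step}
Let $X\in\cQ(G)$, and let $\cS\subseteq\mathbb{R}^n$ be a subspace that
contains $\cR$. Suppose that $e_u\in\cR$ and $(X^k)_{vu}\neq0$, where
$k\geq1$. If $e_w\in\cS$ for all $w\neq v$ with $d(u,w)\leq k$, then
$e_v\in\cS$.
\end{lemma}

\begin{proof}
By \eqref{eq:far},
\[
(X^k)_{vu}\,e_v=X^ke_u-\sum_{w\neq v,\ d(u,w)\leq k}(X^k)_{wu}\,e_w .
\]
Since $X^ke_u\in\cR\subseteq\cS$, the right-hand side lies in $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $X\in\cQ_d(G)$. First take $\cS=\cR$, and follow the forces in $G$ that
lead from $V_L$ to $D$. We show by induction that $e_w\in\cR$ for every black
vertex $w$. This is true for the leaders. At a force $u\to v$ we have
$X_{vu}\neq0$, while $u$ and its out-neighbours other than $v$ are already
black. So Lemma \ref{lem:step} with $k=1$ gives $e_v\in\cR$. Hence
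\begin{equation}
\label{eq:derived}
e_u\in\cR\quad\text{for all }u\in D.
\end{equation}

Now take $\cS=\cR+\ker H$, which contains $e_w$ for every $w$ outside
$V_T\setminus D$. Follow the forces in $G_1$, then those in $G_2$, and so on.
We show by induction that $e_v\in\cS$ for every forced vertex $v$. At a force
$u\to v$ in $G_i$ we have $e_u\in\cR$ by \eqref{eq:derived}, and
$(X^i)_{vu}\neq0$ because $d(u,v)=i$. Let $w\neq v$ be a vertex of
$V_T\setminus D$ with $d(u,w)\leq i$. Either $w\in V_j$ for some $j<i$, or
$w\in V_i$ and $d(u,w)=i$, which makes $w$ an out-neighbour of $u$ in $G_i$.
In both cases $w$ was forced before $v$, so $e_w\in\cS$. Lemma \ref{lem:step}
with $k=i$ now gives $e_v\in\cS$. By hypothesis all of $V_T\setminus D$ is
forced. Therefore $\cS=\mathbb{R}^n$, which is \eqref{eq:criterion}.
\end{proof}

\subsection{Relation to earlier proofs}
\label{sec:compare}
The proof in \cite{WCT} relies on three separate elimination arguments:
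\begin{enumerate}
\item the replacement of the leaders by their derived set
\cite[Lemma 5]{WCT}, which rests on \cite[Lemma VI.2]{MCT};
\item the full row rank of all matrices in the pattern class of $G_i$
\cite[Lemma 6]{WCT};
\item the full row rank of a block triangular part of the output
controllability matrix.
\end{enumerate}
To connect them, the vertices are relabelled, the target set is enlarged to
contain $D$, each matrix $HX^iU$ is split into three blocks, and the middle
block is shown to have exactly the pattern of $G_i$. In the proof above,
Lemma \ref{lem:step} does the work of all three arguments, and these
connecting steps disappear. Of the auxiliary lemmas in \cite{WCT}, only the
observation \eqref{eq:far} remains.

The ingredients of Lemma \ref{lem:step} are known. For $k=1$ it is the
elimination that motivates zero forcing \cite{AIM}, and induction along forces
was used for controllability in \cite{burgarth}, \cite{MZC}. The conclusion
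\eqref{eq:derived} is due to \cite{MCT}. The vectors $X^{d(u,v)}e_u$ underlie
the rank bounds of \cite{ZCC} and \cite{YAE}. In \cite{YAE} they are arranged
into a triangular matrix by means of so-called pseudo-monotonically increasing
sequences of distance vectors. That argument can be adapted to replace items 2
and 3, but item 1 is then still a separate input, as it is in
\cite[Theorem 4.2]{YSAK}. What we add is the formulation for an arbitrary
subspace $\cS\supseteq\cR$, which lets a single step serve both stages.

The second paragraph of the proof uses the graphs $G_i$ only to put the
targets in order. It therefore also gives the following target version of the
bound in \cite[Theorem 4.2]{YSAK}, with the ordering condition of \cite{YAE}.

\begin{corollary}
\label{cor:order}
Suppose that $V_T\setminus D$ can be listed as $v_1,\dots,v_q$ in such a way
that for each $j$ some $u_j\in D$ satisfies $d(u_j,v_j)<\infty$ and
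$d(u_j,v_j)<d(u_j,v_l)$ for all $l>j$. Then \eqref{eq:system} is targeted
controllable for every $X\in\cQ_d(G)$.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:derived} does not involve the targets. Apply Lemma
\ref{lem:step} with $\cS=\cR+\ker H$, $u=u_j$, $v=v_j$ and $k=d(u_j,v_j)$, for
$j=1,\dots,q$ in turn.
\end{proof}

This hypothesis is strictly weaker than that of Theorem \ref{thm:main}. Take
the graph with arcs $(1,3)$, $(1,4)$, $(2,5)$, $(2,6)$, $(5,3)$, and let
$V_L=\{1,2\}$ and $V_T=\{3,4\}$. Then $D=\{1,2\}$ and no force is possible in
$G_1$, but Corollary \ref{cor:order} applies with $(u_1,v_1)=(2,3)$ and
$(u_2,v_2)=(1,4)$.

\subsection{Necessary condition for targeted controllability}
\label{sec:nec}
In \cite{WCT} the necessary condition is deduced from two results of
\cite{MZC}, after $\cQ_d(G)$ has been shown to be sufficiently rich. One can
instead write down a matrix for which target control fails. We keep the idea
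of scaling columns from \cite[Lemma 9]{WCT}, and make it explicit by a
Kronecker substitution. Choosing weights that cancel on a set which cannot be
forced is a standard device, see \cite[Section 6]{forts}.

\begin{theorem}[{\cite[Theorem 11]{WCT}}]
\label{thm:nec}
If $V_L\cup(V\setminus V_T)$ is not a zero forcing set in $G$, then
\eqref{eq:system} fails to be targeted controllable for some $X\in\cQ_d(G)$.
\end{theorem}

\begin{proof}
Let $F\neq\varnothing$ be the complement of the derived set of
$V_L\cup(V\setminus V_T)$. Then $F\subseteq V_T\setminus V_L$. Let $m_u$ be
the number of out-neighbours of $u$ in $F$, so that $m_u\neq1$ for
$u\notin F$. Start with the matrix $A$ that has $A_{vu}=1$ for $(u,v)\in E$
and zeros elsewhere. For $u\in F$, set $A_{uu}=-m_u$. For $u\notin F$ with
$m_u\geq2$, choose one out-neighbour $v\in F$ and set $A_{vu}=1-m_u$. Now $A$
is an integer matrix in $\cQ(G)$ whose columns lie in the hyperplane
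\[
\mathcal{K}=\Big\{x\in\mathbb{R}^n \;\Big|\; \sum_{v\in F}x_v=0\Big\}.
\]

Fix a transcendental real number $\tau$ and define $X\in\cQ(G)$ by
$X_{vu}=\tau^{2^u}A_{vu}$. If $k=d(u,v)$ is finite and positive, the nonzero
terms of $(X^k)_{vu}$ correspond to the shortest paths $u=w_0,\dots,w_k=v$.
Such a path contributes a nonzero integer times $\tau^N$, where
$N=2^{w_0}+\dots+2^{w_{k-1}}$. The number $N$ determines the set
$\{w_0,\dots,w_{k-1}\}$, and this set determines the path because
$d(u,w_j)=j$. So $(X^k)_{vu}$ is the value at $\tau$ of a nonzero integer
polynomial, and hence $X\in\cQ_d(G)$.

Finally, $\mathcal{K}$ contains $\im X$, $\im U$ and $\ker H$. Thus it
contains $\cR+\ker H$, and \eqref{eq:criterion} fails.
\end{proof}

The characterization of strong structural controllability in \cite{MZC} and
the sufficient richness of $\cQ_d(G)$ \cite[Theorem 10]{WCT} now come out as
consequences.

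\begin{corollary}
For a leader set $V_L$, the following are equivalent:
\begin{enumerate}
\item $V_L$ is a zero forcing set in $G$;
\item $\cR=\mathbb{R}^n$ for every $X\in\cQ(G)$;
\item $\cR=\mathbb{R}^n$ for every $X\in\cQ_d(G)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of \eqref{eq:derived} only uses $X\in\cQ(G)$, so 1) implies 2).
Clearly 2) implies 3). Theorem \ref{thm:nec} with $V_T=V$ shows that 3)
implies 1).
\end{proof}

\section{Conclusions}
\label{sec:concl}
For distance-information preserving matrices, a force in the network and a
force in one of the graphs $G_i$ express the same fact: the expansion of a
reachable vector $X^ke_u$ can be solved for one new unit vector. Using this
first in $\cR$ and then in $\cR+\ker H$ proves the sufficient condition of
\cite{WCT} in full. The necessary condition follows from a single explicit
matrix. We have not tried to close the gap between the two conditions.

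\end{document}
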